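\documentclass[10pt,a4paper]{amsart}
\usepackage[text={440pt,620pt},centering]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bG}{\overline{\Gamma}}
\newcommand{\dla}{\langle\!\langle}
\newcommand{\dra}{\rangle\!\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{defn}[theorem]{Definition}

\begin{document}
\title[Optimal choice designs via fractional clique decompositions]{Closed-form optimal designs for discrete choice models via fractional clique decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
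Röttger, Kahle and Schwabe described $D$-optimal designs for choices among $k$ out of $m$ alternatives by a dual problem with $\binom mk$ constraints. For $k=2$ they identified it with a Gaussian likelihood problem and obtained rational solutions. We remove the restriction to $k=2$. For every $k$ and every parameter, the optimal information matrix is a Gaussian maximum likelihood estimate for an explicit variogram, and the $\binom mk$ constraints can be replaced by $\binom m2$ coordinate bounds exactly when a certain weighted graph has a fractional clique decomposition. This yields a closed formula for the optimal information matrix whenever an optimal design has full support. Near indifference we describe the region where this happens by three scalar inequalities, which are asymptotically sharp uniformly in $k$, and we show that its radius passes through three regimes. We also give explicit optimal designs when the alternatives form large tiers of equal utility, with no bound on the number of tiers or the range of utilities.
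\end{abstract}
\maketitle

\section{Introduction}
Discrete choice experiments in the sense of \citet{McF} are a standard instrument for measuring preferences. A respondent sees $k$ out of $m$ alternatives and names a favorite, and each alternative $u$ on offer is named with probability proportional to its attractiveness $\pi_u$. The experimenter decides how often each choice set is shown. A $D$-optimal design does this so as to maximize the determinant of the information matrix, and it depends on $\pi$.

At indifference, that is for $\pi=\one$, the uniform design is optimal. Away from this point, exact solutions have been found for paired comparisons ($k=2$), first for three alternatives \citep{GS} and then for four \citep{KRS}. The main result of \citet{RKS} applies to all $k$. It states that the design problem is dual to
\begin{equation}\label{eq:dual}
\max_\Gamma\ \log\det\begin{pmatrix}0&-\one^T\\ \one&-\Gamma/2\end{pmatrix}
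\quad\text{subject to}\quad
\sum_{uv\subset C}\frac{\pi_u\pi_v}{\pi(C)^2}\,\Gamma_{uv}\le m-1\quad\text{for all }|C|=k,
\end{equation}
where $\pi(C)=\sum_{u\in C}\pi_u$ and $\Gamma$ is conditionally negative definite with zero diagonal. For $k=2$ the constraints bound single coordinates of $\Gamma$. The authors use this to identify \eqref{eq:dual} with the Laplacian-constrained likelihood problem of \citet{REZ}, and to show that optimal designs on decomposable graphs are rational in $\pi$. For $k\ge3$ they note that this reformulation is not available, and they solve \eqref{eq:dual} numerically. More recently, \citet{LO} treated the large number of choice sets by integer programming and by a surrogate criterion. We are not aware of an earlier closed solution for general $m$ and $k$ away from indifference.

Our starting point is that the $\binom mk$ hyperplanes in \eqref{eq:dual} always pass through a common point, although there are only $\binom m2$ unknowns. This point is
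\begin{equation}\label{eq:bar}
\bG_{uv}=(m-1)\Bigl(2+\frac{\pi_u^2+\pi_v^2}{(k-1)\,\pi_u\pi_v}\Bigr),\qquad u\neq v.
\end{equation}
We use it to strengthen the duality in three ways.
\begin{enumerate}
\item[1.] For all $k$ and $\pi$, the design problem is a Gaussian likelihood problem with sample variogram $\bG$. A fractional clique decomposition decides whether the constraints in \eqref{eq:dual} can be replaced by $\Gamma\le\bG$ (Theorem~\ref{thm:mle}).
\item[2.] The rational solutions extend to all $k$ and become explicit (Theorem~\ref{thm:rational}). For tiered utilities we also obtain the design weights (Theorem~\ref{thm:tiers}).
\item[3.] Near indifference, three scalar inequalities decide asymptotically whether $\bG$ itself solves \eqref{eq:dual} (Theorem~\ref{thm:region}). The largest range of the utilities $\log\pi_u$ that guarantees this is
\begin{equation}\label{eq:r0}
r_0(m,k)=\min\Bigl\{2\sqrt{\frac km},\ \ \frac{\sqrt{(m-k)^2-1}}{m},\ \ 4\Bigl(\frac{m-k}{m^2}\Bigr)^{1/4}\Bigr\}
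\end{equation}
up to a factor $1+o(1)$. The exception is the window $m-k\asymp m^{2/3}$, where we determine it only up to a factor of two (Corollary~\ref{cor:radius}).
\end{enumerate}
The third point requires most of the work. Its proof uses random choice sets with prescribed pair frequencies and builds on ideas of \citet{Mon} from graph decomposition and of \citet{Haj} from survey sampling. The longer proofs are in the appendix.

\section{Preliminaries}
\subsection{Graph Laplacians}
A \emph{weighting} is a vector $Q\in\RR^{\binom m2}$ indexed by the pairs $uv\subset[m]$. A symmetric matrix defines a weighting through its off-diagonal entries. We write $\dla\Gamma,Q\dra=\sum_{u<v}\Gamma_{uv}Q_{uv}$ and let $H$ be the orthogonal projection onto $\one^\perp$. The Laplacian $\Theta(Q)$ has off-diagonal entries $-Q_{uv}$ and zero row sums. Deleting its last row and column gives $\Theta^{(m)}(Q)$.

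If $Q\ge0$ has connected support, its variogram is the matrix of effective resistances
\[\Gamma(Q)_{uv}=(e_u-e_v)^T\Theta(Q)^+(e_u-e_v).\]
This is the Farris transform of $\Theta^{(m)}(Q)^{-1}$. We use the standard identities
\[\Theta(Q)^+=-\tfrac12H\Gamma(Q)H,\qquad \nabla_Q\log\det\Theta^{(m)}(Q)=\Gamma(Q),\qquad\dla\Gamma(Q),Q\dra=m-1.\]
If $\Gamma$ is the Farris transform of a positive definite $\Sigma$, then the determinant in \eqref{eq:dual} is $\det\Sigma$, and $\dla\Gamma,Q\dra=\operatorname{tr}(\Sigma\,\Theta^{(m)}(Q))$. See \citet{RKS} and \citet{REZ}.

\subsection{Optimal designs}
Fix $\pi\in\RR^m_{>0}$ and $2\le k\le m$, and put $\beta_u=\log\pi_u$. For a choice set $C$ of size $k$, let $s_C$ be the weighting that is one on the pairs inside $C$ and zero elsewhere. Let $L$ be the diagonal map that multiplies the coordinate $uv$ by $\pi_u\pi_v$. A design $\xi=(w_C)$ is a probability vector on the choice sets. Its information matrix is $M(\xi)=\Theta(Q(\xi))$, where
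\[Q(\xi)=\sum_Cw_CQ(C),\qquad Q(C)=\frac{Ls_C}{\pi(C)^2}.\]
The design is \emph{$D$-optimal} if it maximizes $\det\Theta^{(m)}(Q(\xi))$. By strict concavity of $\log\det$, all $D$-optimal designs have the same weighting $Q^*$ and information matrix $M^*$. By \citet[Proposition~7 and Theorem~8]{RKS}, the solution of \eqref{eq:dual} is $\Gamma^*=\Gamma(Q^*)$, and the constraint for $C$ is tight whenever $C$ has positive weight in a $D$-optimal design.

\subsection{Fractional clique decompositions}
\begin{defn}
A \emph{fractional $K_k$-decomposition} of a weighting $X$ is a representation $X=\sum_Cy_Cs_C$ with all $y_C\ge0$. The weightings that have one form the \emph{clique cone} $\K=\K_{m,k}$.
\end{defn}
For $k=2$ this cone is the non-negative orthant. For $k=3$ its facets were studied by \citet{VDG}. If $2\le k\le m-2$, then $\K$ is full-dimensional (Lemma~\ref{lem:ball}), so its interior consists of the weightings that have a decomposition with all $y_C>0$.

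\section{Optimal designs as maximum likelihood estimates}
With $\bG$ from \eqref{eq:bar}, consider the Gaussian log-likelihood
\[\mathcal L(Q)=\log\det\Theta^{(m)}(Q)-\dla\bG,Q\dra.\]
We call the maximization of the objective of \eqref{eq:dual} subject to $\Gamma\le\bG$ the \emph{pairwise dual}.

\begin{theorem}\label{thm:mle}
For all $2\le k\le m$ and all $\pi$ the following hold.
\begin{enumerate}
\item[(i)] $\bG$ satisfies every inequality in \eqref{eq:dual} with equality, and $Q^*$ is the unique maximizer of $\mathcal L$ on $L\K$.
\item[(ii)] $\mathcal L$ has a unique maximizer $Q^\circ$ on the non-negative orthant. It is characterized by $\Gamma(Q^\circ)\le\bG$ with equality on the support of $Q^\circ$. The unique solution of the pairwise dual is $\Gamma(Q^\circ)$.
\item[(iii)] The pairwise dual and \eqref{eq:dual} have the same solution if and only if $L^{-1}Q^\circ\in\K$. In that case the $D$-optimal designs are exactly $w_C=\pi(C)^2y_C$, where $y$ is a fractional $K_k$-decomposition of $L^{-1}Q^\circ$.
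\end{enumerate}
\end{theorem}

For $k=2$ the condition in (iii) always holds, and we recover \citet[Section~4]{RKS}. For $k\ge3$ it can fail, for example when $Q^\circ$ is supported on a path. Sections~\ref{sec:region} and~\ref{sec:tiers} establish it for two large families of parameters.

The matrix $\bG$ is a low-rank perturbation of a multiple of the identity, which leads to closed formulas. Put $\kappa=\frac{k-1}{k(m-1)}$. For $U\subset[m]$, with $H$ now acting on $\RR^U$, let
\[p=H(\pi_u)_{u\in U},\qquad q=H(1/\pi_u)_{u\in U},\qquad\chi=2k-\langle p,q\rangle.\]
Call $U$ \emph{regular} if $\chi>\|p\|\|q\|$. In this case define
\begin{equation}\label{eq:Mhat}
\widehat M_U=\kappa\Bigl(H+\frac{\|q\|^2pp^T+\chi\,(pq^T+qp^T)+\|p\|^2qq^T}{\chi^2-\|p\|^2\|q\|^2}\Bigr),
\end{equation}
padded with zeros to size $m\times m$.

The \emph{graph} $([m],E)$ of a design joins two alternatives if they occur together in a choice set of positive weight. We call the design \emph{spanning} if the vectors $s_C$ with $w_C>0$ span $\RR^E$. For $k=2$ every design is spanning.

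\begin{theorem}\label{thm:rational}
Suppose that a $D$-optimal design is spanning and that its graph is decomposable, with maximal cliques $K_1,\dots,K_n$ and separators $D_2,\dots,D_n$, listed with multiplicity. Then all these sets are regular, and
\[M^*=\sum_{i=1}^n\widehat M_{K_i}-\sum_{i=2}^n\widehat M_{D_i}.\]
\end{theorem}

The passage from cliques to decomposable graphs is the known clique--separator formula. See \citet{Lau} and, for Laplacians, \citet[Theorem~4.7]{ACGR}. What is new is that it applies to $k\ge3$, with the terms \eqref{eq:Mhat}.

If $[m]$ is regular, write $\widehat M=\widehat M_{[m]}$ and $\widehat X_{uv}=-\widehat M_{uv}/(\pi_u\pi_v)$.

\begin{cor}\label{cor:full}
Let $2\le k\le m-2$. Some $D$-optimal design gives positive weight to all choice sets if and only if $[m]$ is regular and $\widehat X\in\operatorname{int}\K$. In this case $M^*=\widehat M$ and $\Gamma^*=\bG$.
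\end{cor}
\begin{proof}
A design with full support is spanning and its graph is complete. So Theorem~\ref{thm:rational} gives $M^*=\widehat M$, and $\widehat X=\sum_Cw_C\pi(C)^{-2}s_C$ is interior. Conversely, the variogram of $\widehat M$ is $\bG$ by \eqref{eq:sigma} below. If $\widehat X\in\operatorname{int}\K$, then $Q^\circ=L\widehat X$, and Theorem~\ref{thm:mle}(iii) applies.
\end{proof}

\section{The region of full support}\label{sec:region}
Let $2\le k\le m-2$, and let $\mathcal R_{m,k}$ be the set of all $\beta$ for which the conditions of Corollary~\ref{cor:full} hold. We normalize $\sum_u\beta_u=0$ and put
\[l=m-k,\qquad\beta^+=\max_u\beta_u,\qquad\beta^-=-\min_u\beta_u,\qquad
\rho=\min\Bigl\{\sqrt{\tfrac km},\ \tfrac lm,\ \bigl(\tfrac l{m^2}\bigr)^{1/4}\Bigr\}.\]
Define
\[T_1=\frac{m\beta^+\beta^-}{k+\|\beta\|^2},\qquad
T_2=\frac{m(\beta^--\beta^+)}{l}+\frac{2m^2\beta^+\beta^-}{l(l-1)},\qquad
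T_3=\min_P\sum_{u=1}^m\frac{m\,P(\beta_u)^2}{4(l+m\beta_u)},\]
where $P$ runs over the monic quadratic polynomials. We use $T_3$ only if $T_2<1$. Its denominators are then positive, because
\begin{equation}\label{eq:bminus}
m\beta^-/l\le\max\{1/2,T_2\}.
\end{equation}

\begin{theorem}\label{thm:region}
For all $c,\varepsilon>0$ there is an $m_0$ such that the following hold whenever $m\ge m_0$, $2\le k\le m-2$ and $\|\beta\|_\infty\le c\rho$.
\begin{enumerate}
\item[(i)] If $T_1,T_2,T_3\le1-\varepsilon$, then $\beta\in\mathcal R_{m,k}$. In particular $M^*=\widehat M$.
\item[(ii)] If $T_1\ge1+\varepsilon$, or $T_2\ge1+\varepsilon$, or both $T_2\le1-\varepsilon$ and $T_3\ge1+\varepsilon$, then $M^*\ne\widehat M$. In particular $\beta\notin\mathcal R_{m,k}$.
\end{enumerate}
\end{theorem}

The three conditions have a direct meaning. The first says that the best and the worst alternative are shown together with non-negative frequency. The second says that they are left out together with non-negative frequency. The third says that a certain sum over the members of a random choice set has non-negative variance. By the theorem, no other inequality of the clique cone matters asymptotically at this scale.

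Let $r(m,k)$ be the supremum of all $r$ such that $\beta^++\beta^-\le r$ implies $\beta\in\mathcal R_{m,k}$.

\begin{cor}\label{cor:radius}
For $m\to\infty$, uniformly in $2\le k\le m-2$,
\[\tfrac12\le r(m,k)/r_0(m,k)\le1+o(1),\]
with $r_0$ as in \eqref{eq:r0}. The ratio tends to one if $l/m^{2/3}$ tends to $0$ or to $\infty$. Hence
\[r(m,k)\sim\begin{cases}
2\sqrt{k/m},&k\ll m^{1/2},\\
4\,(l/m^2)^{1/4},&k\gg m^{1/2}\text{ and }l\gg m^{2/3},\\
\sqrt{l^2-1}/m,&l\ll m^{2/3}.
\end{cases}\]
\end{cor}

Thus larger choice sets increase the radius only until $k$ is of order $\sqrt m$, where it reaches the order $m^{-1/4}$.

\section{Application to tiered utilities}\label{sec:tiers}
The pairwise dual can also be exact far from indifference. Suppose that the alternatives form tiers $V_1,\dots,V_n$ of sizes $N_i\ge k$, with $\pi_u=x_i$ on $V_i$ and $x_1<\dots<x_n$. Put $a=\lceil k/2\rceil$, $b=\lfloor k/2\rfloor$, $\Delta_i=\log(x_{i+1}/x_i)$ and
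\begin{align*}
g_i&=\Bigl(\frac1{N_i}+\frac1{N_{i+1}}+\frac{(x_{i+1}-x_i)^2}{kx_ix_{i+1}}\Bigr)^{-1},&&1\le i<n,\\
c_i&=\Bigl(1-\frac1{N_i}\Bigr)(N_i-g_{i-1}-g_i)-\frac{a-1}b\frac{x_i}{x_{i+1}}g_i-\frac{b-1}a\frac{x_i}{x_{i-1}}g_{i-1},&&1\le i\le n,
\end{align*}
where terms containing $g_0$ or $g_n$ are omitted.

\begin{theorem}\label{thm:tiers}
Suppose that all $c_i\ge0$ and that $N_i\Delta_{i-1}\Delta_i\ge k$ for $1<i<n$. Then the following design is $D$-optimal.
\begin{enumerate}
\item[(a)] The $k$-subsets of $V_i$ share the weight $c_i/(m-1)$ equally.
\item[(b)] The sets with $a$ elements in $V_i$ and $b$ elements in $V_{i+1}$ share the weight
$\kappa g_i(ax_i+bx_{i+1})^2/(ab\,x_ix_{i+1})$ equally.
\end{enumerate}
The hypotheses hold if, for some $0<\varepsilon<1$, we have $x_i\le(1-\varepsilon)x_{i+1}$ and $N_i\ge5k/\varepsilon^2$ for all $i$. In that case every parameter in a neighborhood of $\pi$ in $\RR^m_{>0}$ has a $D$-optimal design with the same support, and there
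\[M^*=\sum_{i=1}^{n-1}\widehat M_{V_i\cup V_{i+1}}-\sum_{i=2}^{n-1}\widehat M_{V_i}\qquad(n\ge2).\]
\end{theorem}

\begin{example}
Let $m=6$, $k=3$ and $\pi=(1,1,1,x,x,x)$ with $x\ge(1+\sqrt3)/2$. Then $g_1=3x/(x^2+1)$. A $D$-optimal design gives the weights
\[\frac{2x^2-2x-1}{5(x^2+1)},\qquad\frac{(x+2)^2}{5(x^2+1)},\qquad\frac{2x^2-2x+2}{5(x^2+1)}\]
respectively to $\{1,2,3\}$, to the nine sets with exactly two elements in $\{1,2,3\}$ in equal shares, and to $\{4,5,6\}$.
\end{example}

\appendix

\section{Proofs of Theorems~\ref{thm:mle} and~\ref{thm:rational}}
\begin{proof}[Proof of Theorem~\ref{thm:mle}]
(i) Each $u\in C$ lies in $k-1$ pairs of $C$, so
\[\sum_{uv\subset C}\pi_u\pi_v\bG_{uv}=(m-1)\Bigl(2\sum_{uv\subset C}\pi_u\pi_v+\sum_{u\in C}\pi_u^2\Bigr)=(m-1)\pi(C)^2.\]
Thus $\dla\bG,Q(\xi)\dra=m-1$ for every design. The non-zero elements of $L\K$ are the weightings $tQ(\xi)$ with $t>0$, and
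\[\mathcal L(tQ(\xi))=\log\det\Theta^{(m)}(Q(\xi))+(m-1)(\log t-t).\]
This is maximal exactly when $t=1$ and $\xi$ is $D$-optimal.

(ii) The function $\mathcal L$ is strictly concave where it is finite. As all $\bG_{uv}>0$, it tends to $-\infty$ when $Q\ge0$ tends to infinity. So the maximizer exists and is unique, and the stated conditions are its Karush--Kuhn--Tucker conditions. They give $\dla\bG,Q^\circ\dra=m-1$. If $\Gamma\le\bG$ is the Farris transform of a positive definite $\Sigma$, then
\[\log\det\bigl(\Sigma\,\Theta^{(m)}(Q^\circ)\bigr)\le\dla\Gamma,Q^\circ\dra-(m-1)\le0,\]
with equality throughout exactly for $\Gamma=\Gamma(Q^\circ)$.

(iii) The two solutions agree if and only if $Q^\circ=Q^*$. Since $L\K$ lies in the orthant, this is equivalent to $Q^\circ\in L\K$. The substitution $w_C=\pi(C)^2y_C$ turns $L^{-1}Q^\circ=\sum y_Cs_C$ into $Q^\circ=\sum w_CQ(C)$, and pairing with $\bG$ shows that $\sum w_C=1$.
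\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
The matrix $\kappa\bG$, with zero diagonal, has the entries $2-\frac2k+\frac1k(\frac{\pi_u}{\pi_v}+\frac{\pi_v}{\pi_u})-2\delta_{uv}$. Its principal submatrix on $U$ therefore satisfies
\begin{equation}\label{eq:sigma}
-\frac\kappa2H\bG_UH=H-\frac{pq^T+qp^T}{2k}.
\end{equation}
The largest eigenvalue of $pq^T+qp^T$ is $\langle p,q\rangle+\|p\|\|q\|$. So \eqref{eq:sigma} is positive definite on $\one^\perp$ exactly when $U$ is regular. The Woodbury identity then gives $(-\frac12H\bG_UH)^+=\widehat M_U$.

For $C$ in the support, both $\Gamma^*$ and $\bG$ satisfy the constraint for $C$ with equality. Hence $\dla L(\Gamma^*-\bG),s_C\dra=0$. As the design is spanning, $\Gamma^*=\bG$ on $E$.

Let $M_{[U]}$ be the Schur complement of $M^*$ onto $U\ne\emptyset$, padded with zeros. It is the Laplacian on $U$ with variogram $\Gamma^*_U$. Hence every complete set $U$ is regular and has $M_{[U]}=\widehat M_U$.

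Order the cliques in a perfect sequence and let $W=K_1\cup\dots\cup K_{n-1}$. Then $D_n=W\cap K_n$ is non-empty because the graph is connected. The block of $M^*$ between $W\setminus D_n$ and $K_n\setminus D_n$ vanishes, so the corrections from eliminating these two sets add up. This gives $M^*=M_{[W]}+M_{[K_n]}-M_{[D_n]}$. Since $D_n$ is complete, $M_{[W]}$ is supported on the graph induced on $W$, and induction on $n$ finishes the proof.
\end{proof}

\section{Constructing fractional clique decompositions}
In this section and the next, $2\le k\le m-2$, $l=m-k$ and $d=kl/m^2$. Asymptotic statements refer to sequences with $m\to\infty$. Products, quotients and estimates of vectors are entrywise, and estimates are uniform in the entries. For any random choice set $C$, the weighting $\Pr(u,v\in C)$ lies in $\K$.

The first lemma is a version for all $m$ of \citet[Lemma~4.2]{Mon}, which treats $m=2k+2$ with a better constant.

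\begin{lemma}\label{lem:ball}
Let $\delta=l/(mk)$. If $|X_{uv}-1|\le\delta/24$ for all $uv$, then $X\in\K$.
\end{lemma}
\begin{proof}
Put $\epsilon=\delta/24$. By orthogonal projection write $X_{uv}=1+x_u+x_v+F_{uv}$, where $\sum_{v\ne u}F_{uv}=0$ for all $u$. For distinct $u,u',v,v'$ let
\[\square=X_{uv}+X_{u'v'}-X_{uv'}-X_{u'v},\qquad|\square|\le4\epsilon.\]
Its average over $u',v'$ is
\begin{equation}\label{eq:avg}
F_{uv}\Bigl(1+\frac2{(m-2)(m-3)}+\frac2{m-2}\Bigr)=\frac{m-1}{m-3}F_{uv}.
\end{equation}
So $|F_{uv}|\le4\epsilon$ and $|x_u+x_v|\le5\epsilon$. Hence $x'=x-\min x$ has entries in $[0,10\epsilon]$, and $2\min x\ge-15\epsilon$.

Non-negative constants lie in $\K$. A uniform choice set containing $u$ shows that $\K$ contains $(k-2)/l$ plus the indicator of the pairs containing $u$. Combining these with coefficients $x'_u$ gives $(10\epsilon/\delta+x_u'+x_v')_{uv}\in\K$.

Now let $h=\min(k,l)$. Choose $h$ disjoint ordered pairs uniformly at random and group them into $\lfloor h/2\rfloor$ couples of pairs, with possibly one pair left over. Independently for each couple $(u,u'),(v,v')$, select each of $\{u,v\}$ and $\{u',v'\}$ with probability $\frac14(1+\frac\square{4\epsilon})$, and each of $\{u,v'\}$ and $\{u',v\}$ with probability $\frac14(1-\frac\square{4\epsilon})$. Select one element of a left-over pair uniformly. If $k>l$, also select all unpaired alternatives. The result is a choice set $C$.

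Every paired element is selected with probability $1/2$, so the terms $\square$ affect only two elements in different pairs of one couple. Given $u$ and $v$ are in this position with probability $8\lfloor h/2\rfloor/(m(m-1))$. By \eqref{eq:avg},
\[m(m-1)\Pr(u,v\in C)=k(k-1)+\frac{\lfloor h/2\rfloor}{2\epsilon}\,\frac{m-1}{m-3}\,F_{uv}.\]
As $\lfloor h/2\rfloor\ge h/3\ge k^2\delta/3$, we get $6\epsilon/\delta+F\in\K$. What remains of $X$ is the constant $1-16\epsilon/\delta+2\min x\ge\frac13-\frac{15}{48}>0$, where we used $\delta\le1/2$.
\end{proof}

\begin{lemma}\label{lem:fixed}
Let $k$ be fixed, $\zeta\asymp1$ and $Z_{uv}=\zeta_u\zeta_v(1+o(1))$. Then $Z\in\operatorname{int}\K$ for large $m$.
\end{lemma}
\begin{proof}
Give each $(k+2)$-set $U$ the weight $y_U=k!\,(\sum_u\zeta_u)^{-k}\prod_{u\in U}\zeta_u$. Then $Z'_{uv}=\sum_{U\ni u,v}y_U=\zeta_u\zeta_v(1+o(1))$, and $Z=\sum_Uy_U\,(Z/Z')|_U$. By Lemma~\ref{lem:ball}, each restriction $(Z/Z')|_U$ is interior to $\K_{k+2,k}$. So $Z$ has a decomposition with all coefficients positive.
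\end{proof}

For growing $k$ we also need negative correlations. We use the rejective sampling scheme of \citet{Haj}, whose covariance formula is the case $g=0$ of \eqref{eq:cov}. We add a Gaussian penalty, which is a smooth form of the balancing of \citet{Ful}.

\begin{lemma}\label{lem:sampling}
Let $k,l\to\infty$. Let $z\in(0,1)^m$ satisfy $\sum z_u=k$, $z\asymp k/m$ and $1-z\asymp l/m$, and put $\sigma=z(1-z)$. Let $g,j\in\one^\perp$ have entries $O(\sqrt{d/m})$, and suppose that $\nu=\sum g_u^2/\sigma_u$ has $\limsup\nu<1$. Then $\K$ contains a weighting
\[z_uz_v+j_uj_v-g_ug_v+o(d/m).\]
\end{lemma}
\begin{proof}
We have $\sigma\asymp d$ and $D=\sum\sigma_u\asymp md\to\infty$. The vector $f=\sqrt D\,g/\sigma$ is bounded, with $\sum\sigma_uf_u=0$ and $\sum\sigma_uf_u^2=\nu D$. Let
\[\mathcal Z=\Bigl\{\zeta:\ \sum\zeta_u=k,\ |\zeta-z|\le\sigma D^{-1/4}\Bigr\}.\]
On $\mathcal Z$ we have $\zeta(1-\zeta)=\sigma(1+o(1))$. For $\zeta\in\mathcal Z$ take independent Bernoulli variables $x_u$ with means $\zeta_u$, and put $y=x-\zeta$. Reweight their law by
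\[\omega=1\Bigl\{\sum y_u=0\Bigr\}\exp\Bigl(-\frac{\langle f,y\rangle^2}{2(1-\nu)D}\Bigr).\]
Under the new law, with expectation $\EE_\zeta$, the vector $x$ is the indicator of a choice set. We claim that, uniformly in $\zeta\in\mathcal Z$ and $u\ne v$,
\begin{equation}\label{eq:cov}
\EE_\zeta y_u=o(d/\sqrt D),\qquad\EE_\zeta y_uy_v=-\frac{\sigma_u\sigma_v}D\bigl(1+f_uf_v+o(1)\bigr).
\end{equation}

By Fourier inversion, $\omega$ is proportional to
\[\iint e^{-(1-\nu)t^2/2}\prod_ue^{i\vartheta_uy_u}\,ds\,dt,\qquad\vartheta_u=\frac{s+tf_u}{\sqrt D},\]
where $t\in\RR$ and $s$ runs over the period of $e^{is/\sqrt D}$ centered at zero. We estimate the factors under the independent law. For fixed $s,t$,
\[\log\EE e^{i\vartheta_uy_u}=-\tfrac12\sigma_u\vartheta_u^2(1+o(1)),\qquad\EE y_ue^{i\vartheta_uy_u}=i\sigma_u\vartheta_u(1+o(1)),\]
and $\sum\sigma_u\vartheta_u^2=s^2+\nu t^2$. For all $s,t$ in the domain we have $|\EE y_ue^{i\vartheta_uy_u}|\le2\sigma_u|\vartheta_u|$ and
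\[|\EE e^{i\vartheta_uy_u}|\le e^{-2\zeta_u(1-\zeta_u)\sin^2(\vartheta_u/2)},\qquad
\sqrt D\,|\sin(\vartheta_u/2)|\ge|s|/4-\|f\|_\infty|t|.\]
So the product of all but at most two of the characteristic functions has modulus at most $\exp(-(|s|/4-\|f\|_\infty|t|)_+^2)$, and dominated convergence applies. It shows that $\sqrt D\,\EE_\zeta y_u/\sigma_u$ and $D\,\EE_\zeta y_uy_v/(\sigma_u\sigma_v)$ differ by $o(1)$ from the means of $i(s+tf_u)$ and $-(s+tf_u)(s+tf_v)$ for independent standard normal $s,t$. This holds along any sequence of $\zeta,u,v$, which proves \eqref{eq:cov}.

Let $z'=z+O(d/\sqrt D)$ have sum $k$. By \eqref{eq:cov}, the continuous map $\zeta\mapsto z'-\EE_\zeta y$ sends $\mathcal Z$ into itself. At a Brouwer fixed point $\EE_\zeta x=z'$. Since $d^2/D\asymp d/m$, the cone $\K$ thus contains
\begin{equation}\label{eq:zprime}
z'z'^T-\sigma\sigma^T/D-gg^T+o(d/m).
\end{equation}
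Put $\tilde\sigma=\sigma-Dz/k$, which has sum zero and entries $O(d)$. Since $D\le k$, the four vectors $z'=z+\tilde\sigma/k\pm\tilde\sigma/\sqrt D\pm j$ are admissible. The average of \eqref{eq:zprime} over them is
\[(1-D/k^2)\,zz^T+\tilde\sigma\tilde\sigma^T/k^2+jj^T-gg^T+o(d/m).\]
As $D/k^2\to0$, the second term is $o(d/m)$, and division by $1-D/k^2$ gives the lemma.
\end{proof}

\begin{lemma}\label{lem:twopoint}
Let $y,a\in\RR^m$ be bounded, and suppose that all $y_u$ and all $y_uy_v+a_ua_v$ are bounded below by a positive constant. Then there is a bounded two-valued random variable $\theta$ with mean $0$ and variance $1$ such that $y+\theta a\asymp1$.
\end{lemma}
\begin{proof}
Let $A$ and $B$ be the largest positive part and the largest negative part of the entries of $a/y$. Then $1-AB$ is bounded below by a positive constant, so $(A+\epsilon)(B+\epsilon)\le1$ for some constant $\epsilon>0$. Let $\theta$ have mean zero and take the values $A+\epsilon$ and $-1/(A+\epsilon)$. Its variance is one, and $1+\theta a/y\ge\min\{\epsilon(A+\epsilon),\epsilon/(A+\epsilon)\}$.
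\end{proof}

\section{Proof of Theorem~\ref{thm:region}}
It suffices to consider a sequence of instances with $m\to\infty$ and to prove the conclusion along a subsequence. Put
\[\alpha=\frac m{k+\|\beta\|^2}\asymp\frac mk,\qquad b=\frac{m\beta}l=O(1),\qquad\gamma=\rho\sqrt{k/m}.\]
The definition of $\rho$ gives
\[\rho\to0,\qquad m\rho^2\le k,\qquad\gamma\le\min\{\rho,\ k/m,\ 2d\},\qquad\rho\gamma\le\sqrt{d/m}.\]

If $T_2<1$, let $P$ attain the minimum in $T_3$. We may take its roots in $[-\beta^-,\beta^+]$, since moving a root to the nearest point of this interval increases no $|P(\beta_u)|$. By minimality,
\begin{equation}\label{eq:orth}
f=P(\beta)/(1+b)\quad\text{is orthogonal to $\one$ and $\beta$,}
\end{equation}
and hence $HP(\beta)=P(\beta)$. If $T_2\ge1$, let $P(x)=x^2$. When $T_2\le1-\varepsilon$, we have $1+b\asymp1$ by \eqref{eq:bminus}.

\subsection{A normal form}
Scale $\pi$ so that $t=1/\pi$ has mean one, and put $\tau=t-\one=-\beta+O(\rho^2)$. Since $\pi=\one-\tau+\tau^2/t$, the vectors $y=(p+q)/2$ and $x=(q-p)/2$ for $U=[m]$ are
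\[y=\tfrac12H(\tau^2/t)=O(\rho^2),\qquad x=\tau-y.\]
The matrix \eqref{eq:sigma} equals $H+(xx^T-yy^T)/k$. Here $\|y\|^2=o(k)$, $\langle x,y\rangle=O(\rho k)$ and $\|x\|^2=\|\beta\|^2+o(k)$. So $[m]$ is regular. Applying the Sherman--Morrison formula twice shows that $\widehat X$ is a positive multiple of
\[X=\frac{k^2}{m^2}\Bigl(tt^T+(1+o(1))\,\alpha\,(tx)(tx)^T-(1+o(1))\,\frac mk\,(ty')(ty')^T\Bigr),\qquad y'=y+O(\rho)x.\]
In this display and the next, the error terms are scalar coefficients. With $\psi=HP(-\tau)$ we have
\begin{gather*}
\psi=\tau^2+O(\rho)\tau+O(\rho^2)\one,\qquad ty=\tfrac12\psi+O(\rho)\tau+O(\rho^2)\one,\\
tx=\tfrac12\psi+(1+O(\rho))\tau+O(\rho^2)\one.
\end{gather*}
Put $\phi_0=\frac km\one$, $\phi_1=\frac km\sqrt\alpha\,\tau=O(\gamma)$ and $\phi_2=\sqrt{k/(4m)}\,\psi=O(\rho\gamma)$. Then $X=\sum_{i,j=0}^2G_{ij}\phi_i\phi_j^T$ for a symmetric matrix
\[G=\Lambda\operatorname{diag}(1,1,-1)\Lambda^T+o(1),\qquad
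\Lambda=\begin{pmatrix}1&0&0\\\alpha^{-1/2}&1&0\\0&\sqrt{\alpha k/m}&1\end{pmatrix}.\]

Let $\iota\ge0$ be a small constant, and write $\bar\iota$ for $\iota$ plus a positive sequence that tends to zero sufficiently slowly. Constants in $O(\bar\iota)$ do not depend on $\iota$. As $\Lambda$ is bounded, the matrix $G-\operatorname{diag}(\iota,0,0)$ has a triangular factorization whose factors are within $O(\bar\iota)$ of $\Lambda$ and $\operatorname{diag}(1,1,-1)$. Hence, for some $\lambda=1+O(\bar\iota)$,
\begin{equation}\label{eq:normal}
X=\iota\,\phi_0\phi_0^T+\lambda Y,\qquad Y=\mu\mu^T+aa^T-\eta\eta^T,
\end{equation}
where $\sum\mu_u=k$, $\sum a_u=\sum\eta_u=0$, and, with a suitable sign of $a$,
\begin{equation}\label{eq:est}
\mu=\tfrac km(\one-\beta)+O(\bar\iota\gamma),\quad
a=\tfrac km\sqrt\alpha\,\beta+O(\bar\iota\gamma),\quad
\eta=\sqrt{\tfrac k{4m}}\,HP(\beta)+O(\bar\iota\rho\gamma).
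\end{equation}
Since $\gamma^2=o(d)$, it follows that
\begin{equation}\label{eq:sbar}
\bar\sigma:=\mu-\mu^2-a^2=d\,(1+b+O(\bar\iota)).
\end{equation}
The same estimate holds for $V=\bar\sigma+\eta^2$.

\subsection{Complements}
For any weighting $Y$ put
\[Y_u=\frac1{k-1}\sum_{v\ne u}Y_{uv},\qquad Y_\emptyset=\frac1k\sum_uY_u,\qquad Y^c_{uv}=Y_\emptyset-Y_u-Y_v+Y_{uv}.\]
The linear map $Y\mapsto Y^c$ sends $s_C$ to $s_{[m]\setminus C}$. So it is an isomorphism that maps $\K_{m,k}$ onto $\K_{m,l}$. For $Y$ in \eqref{eq:normal} we find $Y_u=\mu_u+V_u/(k-1)$ and
\[Y^c_{uv}=(1-\mu_u)(1-\mu_v)+a_ua_v-\eta_u\eta_v-\frac{V_u+V_v}{k-1}+\frac{\sum_wV_w}{k(k-1)}.\]
If $l=o(m)$ and $\iota=0$, then $\alpha\to1$ and $d\sim l/m$. In this case \eqref{eq:est} and \eqref{eq:sbar} give
\begin{equation}\label{eq:comp}
\frac{m^2}{l(l-1)}Y^c_{uv}=(1+b_u)(1+b_v)+\frac{l+1}{l-1}b_ub_v+o(1).
\end{equation}

\subsection{Proof of (ii)}
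Take $\iota=0$. If $M^*=\widehat M$, then $Y\in\K$, so it suffices to show $Y\notin\K$. Let $\beta_u=\beta^+$ and $\beta_v=-\beta^-$.

If $T_1\ge1+\varepsilon$, then \eqref{eq:est} gives $(m/k)^2Y_{uv}=1-T_1+o(1)<0$.

If $T_2\ge1+\varepsilon$, then $l=o(m)$, because $T_2=O(m\rho/l)$. The right side of \eqref{eq:comp} is $1-T_2+o(1)<0$.

Finally let $T_2\le1-\varepsilon$ and $T_3\ge1+\varepsilon$. Comparing $P$ with $x^2$ gives $\sum_w\beta_w^4\gtrsim l/m\ge m\rho^4$. Hence $\|\beta\|^2\asymp m\rho^2$. Also $l\lesssim m^2\rho^4\le k^2$, so $k\to\infty$. If $Y=\sum y_Cs_C$ with $y_C\ge0$, then the matrix
\[\sum_Cy_C\one_C\one_C^T=\mu\mu^T+aa^T-\eta\eta^T+\frac k{k-1}\operatorname{diag}(V)\]
is positive semidefinite. By \eqref{eq:est}, the directions of $\mu$ and $a$ are within $o(1)$ of the orthogonal directions of $\one$ and $\beta$. So by \eqref{eq:orth}, the projection of $f$ onto $\{\mu,a\}^\perp$ is at distance $o(\|f\|)$ from $f$. Put $W=\langle f,P(\beta)\rangle=4lT_3/m\asymp\|f\|^2$. Since $V=O(d)$ and $\|\eta\|^2=O(d)$, the value of the quadratic form at this projection is
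\[dW-\frac k{4m}W^2+o(dW)=dW\,(1-T_3+o(1))<0,\]
a contradiction.

\subsection{Proof of (i)}
By Corollary~\ref{cor:full} we must show that $X\in\operatorname{int}\K$. Lemma~\ref{lem:twopoint} applies to each of the pairs
\[(\one,\sqrt\alpha\,\beta),\qquad\Bigl(\one+b,\sqrt{\tfrac{l+1}{l-1}}\,b\Bigr),\qquad(\one+b,-b).\]
Indeed, the expression $y_uy_v+a_ua_v$ of that lemma is affine in each of $\beta_u$ and $\beta_v$, so it suffices to check the corners of $[-\beta^-,\beta^+]^2$. There it is at least $1-T_1$ for the first pair, and at least $\min\{1-T_2,(1-m\beta^-/l)^2\}$ for the other two.

Suppose that $k$ is constant, and take $\iota=0$. With $\zeta=\one+\theta\sqrt\alpha\,\beta$ from the first pair, \eqref{eq:est} gives $(m/k)^2Y_{uv}=\EE[\zeta_u\zeta_v](1+o(1))$. Lemma~\ref{lem:fixed}, applied to both values of $\theta$, shows that $Y$ is interior. If $l$ is constant, the same argument applies to $Y^c$ and $\K_{m,l}$, using \eqref{eq:comp} and the second pair.

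Now let $k,l\to\infty$, and take $\iota>0$ small. We may assume that $l\asymp m$ or $l=o(m)$. Take $\theta$ from the first pair in the former case and from the third pair in the latter. Put $z^\theta=\mu+\theta a$. By \eqref{eq:est},
\begin{align*}
z^\theta&=\tfrac km\bigl(1+\theta\sqrt\alpha\,\beta+O(\bar\iota)\bigr),&1-z^\theta&=\tfrac lm+o(1)&&\text{if }l\asymp m,\\
z^\theta&=1+o(1),&1-z^\theta&=\tfrac lm\bigl(1+b-\theta b+O(\bar\iota)\bigr)&&\text{if }l=o(m).
\end{align*}
So $z^\theta$ satisfies the hypotheses of Lemma~\ref{lem:sampling}, with constants independent of $\iota$. With $\sigma^\theta=z^\theta(1-z^\theta)\asymp d$ we have
\[\EE\,z^\theta(z^\theta)^T=\mu\mu^T+aa^T,\qquad\EE\,\sigma^\theta=\bar\sigma.\]

It remains to distribute the term $-\eta\eta^T$ over the two values of $\theta$. Since $z^\theta-k/m=O(\gamma)$ and $\gamma^2=o(d)$, \eqref{eq:est} shows that $\sigma^\theta$ is an affine function of $\beta$ up to $O(\bar\iota d)$. By \eqref{eq:est} and \eqref{eq:sbar},
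\[d\,\eta/\bar\sigma=\sqrt{k/(4m)}\,f+O(\bar\iota\rho\gamma)=O(\rho\gamma).\]
Together with \eqref{eq:orth}, this shows that the entries of $\sigma^\theta\eta/\bar\sigma$ have mean $O(\bar\iota\sqrt{d/m})$. Put
\[\eta^\theta=H(\sigma^\theta\eta/\bar\sigma),\qquad n_\theta=\iota+\sum_u\frac{(\eta_u^\theta)^2}{\sigma_u^\theta},\qquad\bar n=\EE\,n_\theta.\]
Then $\EE\,\eta^\theta=\eta$ and
\[\bar n=\sum_u\frac{\eta_u^2}{\bar\sigma_u}+O(\bar\iota)=T_3+O(\bar\iota).\]
Fix $\iota>0$ so small that $\bar n\le1-\varepsilon/2$ for large $m$. Define
\[g^\theta=\sqrt{\bar n/n_\theta}\;\eta^\theta,\qquad j^\theta=g^\theta-\sqrt{n_\theta/\bar n}\;\eta.\]
These vectors have sum zero and entries $O(\sqrt{d/m})$, and $\sum_u(g_u^\theta)^2/\sigma_u^\theta\le\bar n$. Moreover,
\[\EE\bigl[j^\theta(j^\theta)^T-g^\theta(g^\theta)^T\bigr]
=\EE\Bigl[\frac{n_\theta}{\bar n}\eta\eta^T-\eta^\theta\eta^T-\eta(\eta^\theta)^T\Bigr]=-\eta\eta^T.\]
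Apply Lemma~\ref{lem:sampling} to $(z^\theta,g^\theta,j^\theta)$ and average over $\theta$. This gives $Y'\in\K$ with $Y=Y'+o(d/m)$. Since $d/m=\delta k^2/m^2$ with $\delta=l/(mk)$, equation \eqref{eq:normal} becomes
\[X_{uv}=\lambda Y'_{uv}+\iota\,\frac{k^2}{m^2}\bigl(1+o(\delta)\bigr).\]
The last term is interior to $\K$ by Lemma~\ref{lem:ball}, and hence so is $X$.\qed

\section{Proof of Corollary~\ref{cor:radius}}
\begin{proof}
Let $r_1,r_2,r_3$ be the three terms in \eqref{eq:r0}, in this order, and note that $r_0\asymp\rho$. Let $r=\beta^++\beta^-$. Expanding gives
\[2l(l-1)(1-T_2)=l^2-1-(2m\beta^++l-1)(2m\beta^--l+1),\]
where the two factors have sum $2mr$. The monic Chebyshev quadratic on $[-\beta^-,\beta^+]$ is bounded by $r^2/8$. Therefore
\begin{equation}\label{eq:Tbounds}
T_1\le\frac{r^2}{r_1^2},\qquad1-T_2\ge\frac{l+1}{2l}\Bigl(1-\frac{r^2}{r_2^2}\Bigr),\qquad T_3\le\frac{(r/r_3)^4}{1-m\beta^-/l}.
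\end{equation}
If $r\le r_0/2$, then $m\beta^-/l\le1/2$ and all $T_i\le5/8$. If $r\le(1-\varepsilon)r_0$, then $T_1$ and $T_2$ stay below one by a constant, and so does $m\beta^-/l$ by \eqref{eq:bminus}. The same holds for $T_3$ if $l\ll m^{2/3}$, because $r/r_3\to0$, and if $l\gg m^{2/3}$, because $m\beta^-/l\to0$. Theorem~\ref{thm:region}(i) now gives the lower bounds.

For the upper bound let $r=(1+\varepsilon)r_0$ with $\varepsilon$ small. In each case we give a parameter of range $r$ to which Theorem~\ref{thm:region}(ii) applies.

If $r_0=r_1$, take $\beta=(r/2,-r/2,0,\dots,0)$. Then $T_1\to(1+\varepsilon)^2$.

If $r_0=r_2$, take two entries $\beta^+$ and $-\beta^-$ with $2\beta^\pm=r\mp(l-1)/m$, and let all other entries equal $(l-1)/(m(m-2))$. The second bound in \eqref{eq:Tbounds} is then an equality, so $T_2\ge1+\varepsilon$.

If $r_0=r_3$, take $\lfloor m/4\rfloor$ entries equal to each of $\pm r/2$, and all others zero. From $r_3\le r_2$ we get $l\to\infty$ and $T_2\le(1+\varepsilon)^2/2+o(1)$. With $b=m\beta/l$, the vector $h=H(\beta^2)$ is orthogonal to $\one$ and $\beta$ and satisfies $\sum h_u^2b_u=0$. By the Cauchy--Schwarz inequality, every monic quadratic $P$ has
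\[\sum_u\frac{P(\beta_u)^2}{1+b_u}\ge\frac{\langle h,P(\beta)\rangle^2}{\sum_uh_u^2(1+b_u)}=\|h\|^2\sim\frac{mr^4}{64}.\]
Hence $T_3\ge(1+\varepsilon)^4+o(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tiers}}
\begin{proof}
Define $Q_{uv}=\kappa(N_i-g_{i-1}-g_i)/N_i^2$ inside $V_i$ and $Q_{uv}=\kappa g_i/(N_iN_{i+1})$ between $V_i$ and $V_{i+1}$, and let $Q_{uv}=0$ otherwise. Then $Q\ge0$ because $c_i\ge0$. On vectors with sum zero on each tier, $\Theta(Q)$ acts as multiplication by $\kappa$. On vectors that are constant on tiers, it acts as a path with conductances $\kappa g_i$.

Splitting $e_u-e_v$ accordingly gives $\kappa\Gamma(Q)_{uv}=2$ inside a tier. With $\omega(x)=2\cosh x-2$, we obtain for $u\in V_i$, $v\in V_j$ and $i<j$
\[\kappa\Gamma(Q)_{uv}=2-\frac1{N_i}-\frac1{N_j}+\sum_{r=i}^{j-1}\frac1{g_r}
=2+\frac1k\sum_{r=i}^{j-1}\omega(\Delta_r)+\sum_{i<r<j}\frac2{N_r}.\]
On the other hand $\kappa\bG_{uv}=2+\omega(\beta_u-\beta_v)/k$, and the power series of $\omega$ gives
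\[\omega\Bigl(\sum_{r=i}^{j-1}\Delta_r\Bigr)\ge\sum_{r=i}^{j-1}\omega(\Delta_r)+2\sum_{i<r<j}\Delta_{r-1}\Delta_r.\]
So $\Gamma(Q)\le\bG$, with equality inside tiers and between consecutive tiers. By Theorem~\ref{thm:mle}(ii), $Q=Q^\circ$.

The sets in (b) produce the total edge weights
\[\kappa g_i,\qquad\frac\kappa2\,\frac{a-1}b\frac{x_i}{x_{i+1}}g_i,\qquad\frac\kappa2\,\frac{b-1}a\frac{x_{i+1}}{x_i}g_i\]
between $V_i$ and $V_{i+1}$, inside $V_i$, and inside $V_{i+1}$, respectively. The sets in (a) produce $\kappa c_i/2$ inside $V_i$. By the definition of $c_i$, these add up to the corresponding totals of $Q$. By symmetry within tiers, $\sum w_CQ(C)=Q^\circ$. Theorem~\ref{thm:mle}(iii) shows that $(w_C)$ is a $D$-optimal design.

If $x_i\le(1-\varepsilon)x_{i+1}$, then $\Delta_i\ge\varepsilon$ and $g_i\le g_ix_{i+1}/x_i\le k/\varepsilon^2$. For $N_i\ge5k/\varepsilon^2$ this gives $c_i\ge N_i-1-4k/\varepsilon^2>0$ and $N_i\Delta_{i-1}\Delta_i>k$. In particular $\Gamma(Q^\circ)<\bG$ outside the edge set $E$ of the design.

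The design is also spanning. The sets in (a) span the pairs inside each tier, since $N_i\ge k+2$. Modulo these, the sets in (b) span the pairs between $V_i$ and $V_{i+1}$, because the indicators of $a$-subsets span $\RR^{V_i}$ and those of $b$-subsets span $\RR^{V_{i+1}}$. Hence $L^{-1}Q^\circ$ is interior, in $\RR^E$, to the cone generated by the support.

The unique maximizer $Q^\circ$ depends continuously on $\pi$. For nearby parameters the strict inequalities persist, so $Q^\circ$ still vanishes outside $E$, and $L^{-1}Q^\circ$ stays in that interior. Theorems~\ref{thm:mle}(iii) and~\ref{thm:rational} give the last assertion.
\end{proof}

\end{document}
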